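# Gaussian Process Bandits: Which Regret Exponents Can a Fixed Prior Force?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the information gain grows polynomially, the standard regret bound for Gaussian process bandits is a power $T^a$ with $a>1/2$. We ask whether one fixed prior can force such a rate. We assume a fixed level of Gaussian noise and a decision set that $O(T^\tau)$ points discretize to accuracy $1/\sqrt T$ in the metric of the process. We show that no exponent above $1/2$ is then both attainable and unavoidable with probability tending to one. If $a\in(1/2,1)$ is attainable, some policy reaches an explicit smaller exponent $A(a,\tau)$ at infinitely many horizons, almost surely. A kernel on strings shows that $A(a,\tau)$ is best possible. Expected regret behaves differently. If balls of radius $\varepsilon$ have mass of order at least $\varepsilon^{2\tau}$ and the eigenvalues decay with index $\alpha>1+1/\tau$, its worst-case exponent is exactly $\frac12+\frac{\tau+1}{2(\alpha+\tau+1)}$.

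## 1 Introduction

An experimenter who tunes a noisy, costly system usually chooses a prior once and then faces one unknown function for as long as the budget lasts. It is therefore natural to ask how regret grows with the horizon $T$ when the prior stays fixed.

Srinivas, Krause, Kakade and Seeger [1, 2] bound the regret of the Upper Confidence Bound (UCB) algorithm by $\sqrt{T\gamma_T}$, up to logarithms, where $\gamma_T$ is the maximal information gain. For a discretization of size $T^\tau$ and a power-law spectrum of index $\alpha$, the exponent obtained in [1] is $\frac12+\frac{\tau+1}{2\alpha}$. Estimates of $\gamma_T$ have since been sharpened [3, 4].

In the worst case over a ball of the reproducing kernel Hilbert space (RKHS), $\sqrt{T\gamma_T}$ is also a lower bound up to logarithms [5, 6]. The hard functions there change with $T$, as does the hard prior in the noise-free bound of [7]. For fixed priors, the sharp rates that we know of are about $\sqrt T$. They cover smooth processes on an interval [8] and Brownian motion [9], and such upper bounds extend to squared exponential and sufficiently smooth Matérn kernels [10].

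We treat all Gaussian priors that have a polynomial discretization. We show that a power-law bound with exponent above $1/2$ can be tight at infinitely many horizons, and can be tight at all horizons in expectation. It can never be tight at all horizons with probability tending to one, and we determine exactly how large a lower bound of that kind can be.

## 2 Analysis of Regret Under a Fixed Prior

Let $f$ be a centered Gaussian process on a decision set $D$, with known kernel $k$ and metric $d(x,x')=(\mathbb E(f(x)-f(x'))^2)^{1/2}$. Sampling $x_t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. Policies may be randomized. We assume that $(D,d)$ is compact and that, for some $\tau>0$,

$$D\text{ is covered by }O(\varepsilon^{-q})\text{ balls of radius }\varepsilon,\qquad q=2\tau. \tag{1}$$

Taking $\varepsilon=1/\sqrt T$ gives a discretization with $O(T^\tau)$ points, as in [1]. Under (1), $f$ has a continuous version, which we use. By rescaling $f$ and $\sigma$ we may assume $k(x,x)\le1$ whenever convenient.

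The gap of a point is $\Delta(x)=\max f-f(x)$, and the regret is $R_T=\sum_{t\le T}\Delta(x_t)$. The information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over kernel matrices $K$ of $T$ points. By [2, Theorem 1], UCB on a finite set $V$ has, with probability $1-\delta$, regret

$$O\Big(\sqrt{T\gamma_T\log(|V|T/\delta)}\Big) \tag{2}$$

relative to the best point of $V$.

Let $p_T(a)$ be the supremum of $\Pr(R_T\le T^a)$ over all policies, which may depend on $T$. We call an exponent $a$

- *attainable* if $p_T(a')\to1$ for every $a'>a$;
- *unavoidable* if $p_T(a')\to0$ for every $a'<a$.

If $\gamma_T=O(T^\theta)$, then (2) on a $1/T$-net shows that $(1+\theta)/2$ is attainable. The exponent $(q+1)/(q+2)$ is always attainable, by running a finite-armed bandit algorithm on a $T^{-1/(q+2)}$-net.

For $1/2<a<1$, define

$$b=\frac{2a-1}{1-a},\qquad W=\max_{0\le\beta\le b}(1+\beta)\Big(1-\frac\beta q\Big),\qquad A(a,\tau)=\frac W{1+W}. \tag{3}$$

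The maximum is at $\beta_*=\min\{b,(q-1)_+/2\}$. Since $1\le W<1+b=a/(1-a)$, we have $1/2\le A(a,\tau)<a$. Our main result is the following.

**Theorem 1.** *Assume (1), and let $a\in(1/2,1)$ be attainable.*

*(i) For every $a'>A(a,\tau)$ there are $c,C>0$, depending only on $a,a',\tau$, such that every interval $[T_0,T_0^C]$ with $T_0$ large contains a horizon with $p_T(a')\ge c$. In particular, no exponent above $A(a,\tau)$ is unavoidable.*

*(ii) Some policy that is not given a horizon satisfies, almost surely,*
$$\liminf_{T\to\infty}\frac{\log R_T}{\log T}\le A(a,\tau).$$

**Corollary 1.** *Under (1), an exponent that is both attainable and unavoidable is at most $1/2$.*

We do not claim that the policy in (ii) keeps the exponent $a$ at the other horizons.

The proof rests on a property of Gaussian posteriors: *data that produce one near-optimal point also locate all near-optimal points*, up to logarithmic factors in the gap. We derive this from Nazarov's anti-concentration inequality [12, 13]. It has an asymptotic frequentist relative in [14], where consistent linear bandit policies are shown to estimate every gap.

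Figure 1 combines this property with random subsampling of arms, a device from infinite-armed bandits [15].

> **Algorithm 2.1:** LOCATE AND SUBSAMPLE$(T,B,w,\mu)$
>
> Let $L=\log^4T$, and let $V$ be a $1/T$-net of size $O(T^q)$.
> Let $\mu_V$ be the image of $\mu$ under rounding to $V$.
>
> Run a policy attaining $a$ for $\lceil LB^{1+1/w}\rceil$ rounds. Let $\hat x$ be the point played in a uniformly random one of these rounds.
>
> For $r=B^{-1/w},\ B^{-1/w}/2,\ \dots$, while $r\ge B/T$:
>
> 1. Compute the posterior mean $m(x)$ and standard deviation $s(x)$ of $f(x)-f(\hat x)$.
> 2. Set $S=\{x\in V: s(x)\le Lr,\ m(x)\ge-L^2r\}$. If $\mu_V(S)=0$, leave the loop.
> 3. Draw $\lceil Br\rceil$ independent points from $\mu_V(\cdot\mid S)$, and sample each $\lceil\sigma^2L/r^2\rceil$ times.
> 4. Replace $\hat x$ by the drawn point with the largest sample mean.
>
> Play $\hat x$ from then on.

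Figure 1: Here $B$ is a regret budget and $\mu$ is a probability measure on $D$. The run is cut off after $T$ rounds.

Write $M(r)=\mu\{x:\Delta(x)\le r\}$ for the near-optimal volume. The algorithm pays only for ratios of this volume at nearby scales.

**Proposition 1.** *Assume (1). Let $a\in(1/2,1)$ be attainable, $w>a/(1-a)$ and $\sqrt T\le B\le T$. Outside an event whose probability tends to zero as $T\to\infty$, uniformly in $B$, the condition*

$$0<M(4L^2r)\le\frac{Br}{L}\,M(r/8)\quad\text{for all }r\in[B/T,\,B^{-1/w}] \tag{4}$$

*implies that Algorithm 2.1 has $R_T=O(B\log^{13}T)$.*

**Corollary 2.** *Assume (1). If, for some $\mu$, the ratio $\log M(r)/\log r$ almost surely has a finite limit as $r\to0$, then $1/2$ is attainable.*

Regret above $\sqrt T$ therefore requires sudden collapses of the near-optimal volume. A polynomial discretization limits the total collapse, so these events must be far apart. Optimizing their size and spacing gives (3).

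The next result shows that this reasoning is sharp. It uses nested needle-in-a-haystack problems, as Kleinberg, Slivkins and Upfal [11] do to obtain lower bounds at infinitely many horizons for Lipschitz bandits.

**Theorem 2.** *Let $\tau>0$, $0<\theta<1$ and $a=(1+\theta)/2$.*

*(i) There is a kernel satisfying (1) and $\gamma_T=O(T^\theta)$ for which $A(a,\tau)$ is unavoidable. For this kernel, every policy has $\liminf_T\log R_T/\log T\ge A(a,\tau)$ almost surely.*

*(ii) If $\theta<\tau/(\tau+1)$, there are a kernel satisfying the same two conditions and horizons $T_j\to\infty$ such that every policy has $R_{T_j}\ge T_j^{a-o(1)}$ almost surely.*

*Both kernels have the form $k(x,x')=\sum_j\varepsilon_j^2\,\mathbf 1\{x_j=x_j'\}$ on a set of infinite strings.*

Theorems 1 and 2 identify the largest unavoidable exponent among all priors satisfying (1). It equals

$$\frac12\quad\text{if }\tau\le\frac12,\qquad\qquad\frac{(2\tau+1)^2}{(2\tau+1)^2+8\tau}\quad\text{if }\tau\ge\frac12 .$$

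For example, Brownian motion has $\tau=1$ and $\theta=1/2$. Over all priors with these parameters, (2) gives the exponent $3/4$, while the largest unavoidable exponent is $9/17$.

The polynomial size of the discretization is essential. With $T^{O(\log T)}$ points, every exponent in $(1/2,1)$ is both attainable and unavoidable for some prior (Remark 1 in Appendix B).

We turn finally to power-law spectra and expected regret. We state the power law for the covariance operator on $L^2(\mu)$, where $\mu$ is a probability measure whose balls satisfy

$$\mu\{x':d(x,x')\le\varepsilon\}\ge c\,\varepsilon^{2\tau}\qquad(x\in D,\ 0<\varepsilon\le1). \tag{5}$$

This implies (1). It holds, for instance, for Lebesgue measure on $[0,1]^n$ when $d(x,x')=O(|x-x'|^{n/(2\tau)})$.

**Theorem 3.** *Let $\tau>0$, $\alpha>1+1/\tau$ and $\theta=\dfrac{\tau+1}{\alpha+\tau+1}$.*

*(i) If (5) holds and the eigenvalues satisfy $\lambda_i=O(i^{-\alpha})$, then $\gamma_T=O(T^\theta)$, and UCB on a $1/T$-net has $\mathbb ER_T=O(T^{(1+\theta)/2}\sqrt{\log T})$.*

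*(ii) There is one kernel on a countable compact set satisfying (5), with $\lambda_i\asymp i^{-\alpha}$ and $\gamma_T\asymp T^\theta$, such that for all large $T$ every policy has $\mathbb ER_T\ge T^{(1+\theta)/2}/\log^CT$. Here $C$ depends only on $\tau$.*

Thus the term $\frac{\tau+1}{2\alpha}$ of [1] can be lowered to $\frac{\tau+1}{2(\alpha+\tau+1)}$ and no further. Since $\theta>1/\alpha$, the example also shows that the bound $\gamma_T=\tilde O(T^{1/\alpha})$ of [3] needs its assumption of bounded eigenfunctions. Part (ii) is consistent with Theorem 1 because its lower bound comes from an event of inverse polylogarithmic probability, which changes with $T$.

## A Proof of Theorem 1

We use two published inequalities. First, let $\omega(\varepsilon)=\sup_{d(x,x')\le\varepsilon}|f(x)-f(x')|$. Under (1), Dudley's entropy bound [16] gives

$$\mathbb E\,\omega(\varepsilon)=O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)\qquad(\varepsilon\to0). \tag{6}$$

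Second, let $Y\in\mathbb R^n$ be a centered Gaussian vector with unit variances and arbitrary correlations. For every $y\in\mathbb R^n$ and $\delta>0$, Nazarov's inequality [12, 13] states that

$$\Pr(Y_i\le y_i+\delta\ \ \forall i)-\Pr(Y_i\le y_i\ \ \forall i)\le\delta\big(\sqrt{2\log n}+2\big). \tag{7}$$

### A.1 Locating the near-optimal set

**Lemma 1.** *Let $V$ be finite, $L\ge2$ and $r>0$. Let $\hat x$ be determined by the history of any policy, and define $S$ as in Figure 1. Except with posterior probability at most*
$$\frac2L\big(\sqrt{2\log|V|}+2\big)+2|V|e^{-L^2/8},$$
*the inequality $\Delta(\hat x)\le r$ implies*

$$\{x\in V:\Delta(x)\le r\}\subseteq S\subseteq\{x\in V:\Delta(x)\le2L^2r\}. \tag{8}$$

*Proof.* Given the history, the variables $Z_x=f(x)-f(\hat x)=\Delta(\hat x)-\Delta(x)$ are jointly Gaussian, with means $m(x)$ and standard deviations $s(x)$. We exclude two events.

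The first is that $Z_x\le r$ for all $x\in V$, while $Z_x>r-2s(x)/L$ for some $x\in V$. Such an $x$ must have $s(x)>0$. Standardize the coordinates with $s(x)>0$ and apply (7) with $\delta=2/L$. This gives the first term of the bound.

The second is that $|Z_x-m(x)|>Ls(x)/2$ for some $x$. A union bound gives the second term.

Suppose that neither event occurs and that $\Delta(\hat x)\le r$. Then all $Z_x\le r$, and hence all $Z_x\le r-2s(x)/L$.

If $\Delta(x)\le r$, then $Z_x\ge-r$. It follows that $s(x)\le Lr$ and $m(x)\ge-r-L^2r/2\ge-L^2r$, so $x\in S$.

Conversely, if $x\in S$, then $Z_x\ge-\frac32L^2r$. Therefore $\Delta(x)\le r+\frac32L^2r\le2L^2r$. ∎

*Proof of Proposition 1.* Take $T$ large. By (6) and Markov's inequality, $\omega(1/T)\le T^{-3/4}$ with probability $1-o(1)$. All scales satisfy $r\ge T^{-1/2}$, so on this event rounding to $V$ changes gaps by at most $r/8$.

Fix $a_1$ with $a<a_1<w/(1+w)$. For the first phase, of length $n_0=\lceil LB^{1+1/w}\rceil$, use a policy whose regret is at most $n_0^{a_1}$ with probability $1-o(1)$. We have $n_0^{a_1}\le B$ for large $T$. By Markov's inequality, with probability $1-o(1)$ the first $\hat x$ satisfies $\Delta(\hat x)\le LB/n_0\le B^{-1/w}$.

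At each of the $O(\log T)$ stages we exclude three more events:

- the exceptional event of Lemma 1, of probability $O(\sqrt{\log T}/L)$;
- the event that $\mu_V(\Delta\le r/4\mid S)\ge L/(Br)$ but no drawn point has gap at most $r/4$, of probability at most $e^{-L}$;
- the event that some sample mean has error above $r/8$, of probability at most $2(T+1)e^{-L/128}$.

The last two bounds hold conditionally on $f$ and the earlier history. The total probability excluded is $o(1)$.

Now assume (4), and suppose that a stage starts with $\Delta(\hat x)\le r$. By (8) and the rounding bound,
$$\mu_V(\Delta\le r/4\mid S)\ge\frac{M(r/8)}{M(4L^2r)}\ge\frac L{Br}.$$
Some drawn point therefore has gap at most $r/4$, and the new $\hat x$ has gap at most $r/2$. By induction, every stage starts with $\Delta(\hat x)\le r$.

Since $Br\ge B^2/T\ge1$ and $r\le1$, the regret of one stage is at most
$$\lceil Br\rceil\,\lceil\sigma^2L/r^2\rceil\cdot2L^2r=O(L^3B).$$
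The first phase costs at most $B$. The final $\hat x$ has gap at most $B/T$, so playing it costs at most $B$. The total is $O(L^3B\log T)$, and cutting off the run can only reduce it. ∎

*Proof of Corollary 2.* Apply Proposition 1 with $a=(q+1)/(q+2)$, any $w>q+1$, and $B=T^{a'}$ for some $a'\in(1/2,1)$. Almost surely, $M(4L^2r)/M(r/8)=T^{o(1)}$ uniformly over the range in (4). On that range $Br/L\ge T^{2a'-1}/L$. Hence (4) holds with probability tending to one, and $a'$ may be arbitrarily close to $1/2$. ∎

### A.2 Collapses of volume cannot block every horizon

Fix $1<z<w$ and $0<\eta<1$, and let $v:(0,\infty)\to[0,\infty)$ be nondecreasing. Call $t>0$ *blocked* if some $u\in[t/w,\,t/z]$ satisfies

$$v((1+\eta)u)-v((1-\eta)u)\ge t-(1+\eta)u. \tag{9}$$

In the application, $v(u)=-\log M(e^{-u})$ and $t=\log B$.

**Lemma 2.** *Suppose that $z>W_w:=\max_{0\le\beta\le w-1}(1+\beta)(1-\beta/q)$. There are $\eta\in(0,1)$ and an integer $I$, depending only on $q,z,w$, with the following property. If $v(u)\le(q+\eta)u$ for all $u\ge t_0$, then at least one of the numbers $t_0(1+\eta)^i$, $0\le i\le I$, is not blocked.*

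*Proof.* Suppose not. For every $n\ge2$, take a counterexample with $\eta=1/n$ and $I=2n^2$. Condition (9) is preserved when $t$, $u$ and $v$ are scaled by a common factor. We may therefore assume that the middle grid point is $1$. The grids then become dense in $(0,\infty)$, and their first points tend to zero.

By Helly's selection theorem, a subsequence of the counterexamples converges pointwise to a nondecreasing function $v$ with $0\le v(u)\le qu$. Write $J(u)=v(u+)-v(u-)$ for its jump at $u$.

Given $t>0$, take grid points tending to $t$ and a limit point $u$ of their witnesses in (9). For every small $\delta>0$ we obtain $v(u+\delta)-v(u-\delta)\ge t-u$. Thus for every $t>0$ some $u$ satisfies

$$zu\le t\le\min\{wu,\ u+J(u)\}. \tag{10}$$

Any such $u$ has $J(u)\ge(z-1)u$, so a compact subset of $(0,\infty)$ contains only finitely many of them. Let $u(t)$ be the smallest solution of (10).

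The function $u(t)$ is nondecreasing. Indeed, if $t<t'$ and $u(t')<u(t)$, then $u(t')$ also solves (10) for $t$, contradicting minimality. Moreover, $u(t)\ge t/w\to\infty$.

Let $u_1<u_2<\cdots$ be the values of $u(t)$ on $[1,\infty)$, and let $t_j$ be the point where it switches from $u_j$ to $u_{j+1}$. Since (10) is a closed condition on $t$, both values solve it at $t_j$. Put
$$\beta_j=t_j/u_j-1\in[z-1,\,w-1],\qquad x_j=v(u_j-)/u_j,\qquad y_j=x_j+\beta_j .$$
By (10), $J(u_j)\ge\beta_ju_j$. Hence $y_ju_j\le v(u_j+)\le qu_j$, and $z-1\le y_j\le q$.

We also have $v(u_{j+1}-)\ge y_ju_j$ and $zu_{j+1}\le(1+\beta_j)u_j$. These give $x_{j+1}\ge zy_j/(1+\beta_j)$, and therefore

$$x_{j+1}-x_j\ \ge\ y_j\Big(\frac z{1+\beta_j}-1+\frac{\beta_j}{y_j}\Big)\ \ge\ y_j\,\frac{z-(1+\beta_j)(1-\beta_j/q)}{1+\beta_j}\ \ge\ \frac{(z-1)(z-W_w)}w .$$

The right side is a positive constant. This contradicts $x_j\le q$ for all $j$. ∎

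### A.3 Choosing the horizons

Let $\mu=\sum_{j\ge1}\mu_j/(j(j+1))$, where $\mu_j$ is uniform on a $2^{-j}$-net of size $O(2^{qj})$. By (6), Markov's inequality and the Borel–Cantelli lemma, almost surely $\omega(2^{-j})\le j^22^{-j}$ for all large $j$. For those $j$ we have $M(j^22^{-j})\ge c\,2^{-qj}/j^2$. Hence $v(u)=-\log M(e^{-u})$ is finite and nondecreasing, and

$$\limsup_{u\to\infty}v(u)/u\le q\quad\text{almost surely.} \tag{11}$$

Fix $z\in(W,1+b)$. By continuity, there is $w>1+b$ with $W_w<z$. Take $\eta$ and $I$ from Lemma 2. To each large $t$ associate the run of Algorithm 2.1 with
$$B=e^t,\qquad T=\lfloor e^{t(1+1/z)}\rfloor .$$
Then $\sqrt T\le B\le T$, and every $r$ in (4) equals $e^{-u}$ for some $u\in[t/w,t/z]$. For large $t$, all such $u$ satisfy $e^{\eta u}\ge8L^2$. If $t$ is not blocked, it follows that
$$\frac{M(4L^2r)}{M(r/8)}\le e^{v((1+\eta)u)-v((1-\eta)u)}<e^{t-(1+\eta)u}\le\frac{Br}L ,$$
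which is (4).

Say that the run *fails* if $t$ is not blocked and yet the regret bound of Proposition 1 is violated. The probability of failure tends to zero as $t\to\infty$. The bound in question is $O(B\log^{13}T)=T^{z/(1+z)+o(1)}$.

*Part (i).* Choose $z$ with $z/(1+z)<a'$. By (11) and Lemma 2, with probability tending to one as $t_0\to\infty$, one of the numbers $t_0(1+\eta)^i$, $0\le i\le I$, is not blocked. For each large $t_0$, some deterministic $i$ therefore gives a horizon with $p_T(a')\ge1/(2I+2)$. The logarithms of these $I+1$ horizons lie within a constant factor of one another, which proves (i).

*Part (ii).* Take a sequence of values of $z$ decreasing to $W$. We play in epochs $n=1,2,\dots$, using each value in infinitely many epochs. In epoch $n$ we draw $i$ uniformly from $\{0,\dots,I\}$ and make the run associated with $t=t_{0,n}(1+\eta)^i$, ignoring earlier data. Here $w,\eta,I$ are those of the current $z$.

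Choose the deterministic numbers $t_{0,n}\to\infty$ so large that run $n$ fails with probability at most $2^{-n}$, and the earlier epochs have total length at most $e^{t_{0,n}}$. Almost surely, only finitely many runs fail.

Condition on an $f$ satisfying (11), and fix one value of $z$. In all sufficiently late epochs that use $z$, the chosen $t$ is unblocked with probability at least $1/(I+1)$, independently across epochs. So this happens infinitely often, almost surely.

At the end of such an epoch, if the run has not failed, at least $T$ rounds have passed and the total regret is at most $B\max\Delta+O(B\log^{13}T)$. The lower limit in (ii) is thus at most $z/(1+z)$. Letting $z\downarrow W$ completes the proof. ∎

## B Proof of Theorem 2

We first record a bound on information gain, a multiscale form of the low-rank decompositions in [3, 4]. Suppose that $k=\sum_jk_j$, where $k_j$ is a kernel of rank at most $N_j$ with $k_j(x,x)\le\varepsilon_j^2$. Suppose also that $N_j=O(\varepsilon_j^{-b})$ and $\sup_j\varepsilon_{j+1}/\varepsilon_j<1$. Subadditivity of $K\mapsto\log\det(I+K)$ and concavity of the logarithm give

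$$\gamma_T\le\frac12\sum_jN_j\log\Big(1+\frac{T\varepsilon_j^2}{\sigma^2N_j}\Big)=O\big(T^{b/(2+b)}\big). \tag{12}$$

For the last step, note that each term increases with $N_j$. With $y_j=\varepsilon_jT^{1/(2+b)}$, it is at most a constant times $T^{b/(2+b)}y_j^{-b}\log(1+y_j^{2+b})$. The factors involving $y_j$ have a bounded sum over any geometrically separated sequence.

### B.1 Independent arms

Consider $N$ arms with means $\varepsilon g_i$, where the $g_i$ are independent standard normal variables, observed with $N(0,\sigma^2)$ noise. A policy may also stay idle in any round. Let $\ell=\log N$, let $Q$ be the standard normal upper tail, and define $h$ by $Q(h)=\ell/N$. Call arm $i$ *good* if $g_i\ge h$. Set
$$H=\Big\lfloor\frac{\sigma^2N}{8\varepsilon^2\ell^4}\Big\rfloor .$$

**Lemma 3.** *Let $N$ exceed an absolute constant, and let $H\ge1$. For every policy, except with probability at most $4/\ell+12\ell(2+\log_2H)/N$, both of the following hold:*

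- *$\max_ig_i\ge h+1/\sqrt{2\ell}$;*
- *for every $T\le H$, good arms are played in at most half of the first $T$ rounds.*

*Proof.* We have $h\le\sqrt{2\ell}$, and $h\to\infty$ with $N$. Since $Q(h\pm1/h)/Q(h)\to e^{\mp1}$, for large $N$
$$Q(h+1/h)\ge\frac\ell{3N},\qquad Q(h-1/h)\le\frac{3\ell}N .$$
The first claim thus fails with probability at most $e^{-\ell/3}$.

Generate the observations of every arm in advance, and let $n=\lfloor\sigma^2/(8\varepsilon^2\ell^2)\rfloor$. For the analysis, reveal at the start the policy's random seed and the first $n$ observations of every arm. When an arm is played for the $(n+1)$st time, *open* it by revealing $g_i$ and all its observations. Each action is determined by what was revealed before it.

Given the revealed information, an unopened $g_i$ is normal with variance at most one. Its mean $m_i$ depends only on its first $n$ observations. Unconditionally, $m_i$ is centered normal with variance at most $n\varepsilon^2/\sigma^2\le1/(8\ell^2)$. Hence all $m_i\le1/h$, except with probability $Ne^{-2\ell}=1/N$. On this event, which is known at the start, an unopened arm is always good with conditional probability at most $3\ell/N$.

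At most $H/(n+1)\le N/\ell^2$ arms are opened in $H$ rounds. So the probability of opening a good one is at most $3/\ell$.

The expected number of plays of unopened good arms in the first $2^j$ rounds is at most $2^j\cdot3\ell/N$. This number exceeds $2^j/4$ with probability at most $12\ell/N$. Take a union bound over $0\le j\le\lceil\log_2H\rceil$. For $T\le H$, the choice $T\le2^j<2T$ gives the second claim.

Finally, $e^{-\ell/3}+1/N+3/\ell\le4/\ell$ for large $N$. ∎

### B.2 A kernel on strings

With $a=(1+\theta)/2$, definition (3) gives $b/(2+b)=\theta$. Fix $\beta\in[0,b]$ with $\beta<q$, and let $\kappa=q/(q-\beta)$. For $j\ge0$, put $u_j=\kappa^j$ if $\beta>0$, and $u_j=j^3$ if $\beta=0$. For $j\ge1$, define
$$\varepsilon_j=e^{-u_j},\qquad N_j=\big\lceil e^{q(u_j-u_{j-1})}\big\rceil .$$
In both cases $u_{j+1}/u_j\to\kappa$, $\log N_j=(\beta+o(1))u_j$ and $N_j=O(\varepsilon_j^{-b})$.

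Let $D=\prod_j\{1,\dots,N_j\}$ and
$$f(x)=\sum_j\varepsilon_j\,g_{j,x_j},$$
where the $g_{j,i}$ are independent standard normal variables. The series converges uniformly almost surely, because $\sum_j\varepsilon_j\sqrt{\log(2N_j)}<\infty$. The kernel has the stated form, and (12) gives $\gamma_T=O(T^\theta)$.

Strings sharing their first $j$ letters form a set of diameter at most $C_1\varepsilon_{j+1}$, for a constant $C_1$. The number of these sets is $\prod_{i\le j}N_i=O(e^{qu_j})$, since the ceilings contribute a convergent product. For small $\varepsilon$, take the last $j$ with $C_1\varepsilon_j>\varepsilon$. This gives a cover by $O(\varepsilon^{-q})$ sets of diameter at most $\varepsilon$, which proves (1).

Fix $j$ and condition on all $g_{j',i}$ with $j'\ne j$. Any policy then becomes a policy for $N_j$ independent arms. The maximum of $f$ separates over letters, so
$$\Delta(x)\ge\varepsilon_j\big(\max_ig_{j,i}-g_{j,x_j}\big).$$
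Let $H_j$ be the corresponding horizon in Lemma 3. It satisfies $\log H_j=(2+\beta+o(1))u_j$. Outside the exceptional event of that lemma, all $T$ satisfy
$$R_T\ge\frac{\varepsilon_j\min\{T,H_j\}}{2\sqrt{2\log N_j}},$$
and therefore

$$\log R_T\ge\min\{\log T-u_j,\ (1+\beta)u_j\}-o(u_j). \tag{13}$$

The bounds on the exceptional probabilities do not depend on the policy. They are summable in $j$, because $\log N_j\ge cj^2$ and $u_j$ grows at most exponentially. Thus (13) holds almost surely for all large $j$ and all $T$.

*Part (i).* Take $\beta=\beta_*$, so that $W=(1+\beta)/\kappa$, and write $A=A(a,\tau)$. Given a large $T$, let $j$ be the first index with $(1+\beta)u_j\ge A\log T$. Then
$$u_j\le(\kappa+o(1))\frac{A\log T}{1+\beta}=(1-A+o(1))\log T .$$
Both terms of the minimum in (13) are at least $(A-o(1))\log T$. This proves the almost sure claim. Since $j\to\infty$ with $T$, it also proves that $A$ is unavoidable.

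*Part (ii).* The condition $\theta<\tau/(\tau+1)$ means $b<q$. Take $\beta=b$ and $T_j=H_j$. Then (13) gives the exponent $(1+b)/(2+b)=a$. ∎

**Remark 1.** Take instead $\varepsilon_j=e^{-j}$ and $N_j=\lceil e^{bj}\rceil$. Then (12) still holds. Fixing all letters after position $\lceil2\log T\rceil$ gives a discretization with $T^{O(\log T)}$ points and expected error $o(1/T)$, so $a=(1+b)/(2+b)$ is attainable by (2). Lemma 3 at level $j=\lfloor\log T/(2+b)\rfloor$ shows that $a$ is also unavoidable.

## C Proof of Theorem 3

Put $b=(2+q)/\alpha$. Then $b/(2+b)=\theta$, and the assumption on $\alpha$ means $b<q$.

*Part (i).* We interpolate between the $L^2$ and Lipschitz norms. Interpolation is used for Mercer remainders of smooth kernels in [17].

By (5), $\mu$ has full support, so Mercer's expansion holds on all of $D$. Let $k_j$ be its part with indices $2^j\le i<2^{j+1}$. Let $\phi$ lie in the span of these eigenfunctions and have RKHS norm one. Then $\|\phi\|^2_{L^2(\mu)}\le\lambda_{2^j}$, and $\phi$ is $1$-Lipschitz for $d$.

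If $|\phi(x)|=\varepsilon$, then $\varepsilon\le1$, and $|\phi|\ge\varepsilon/2$ on the ball of radius $\varepsilon/2$ about $x$. By (5),
$$c(\varepsilon/2)^{2+q}\le\lambda_{2^j}=O(2^{-j\alpha}).$$
The supremum of $\phi(x)^2$ over such $\phi$ is $k_j(x,x)$, so $k_j(x,x)=O(2^{-2j/b})$. Since $k_j$ has rank at most $2^j$, (12) gives $\gamma_T=O(T^\theta)$.

Now apply (2) on a $1/T$-net with $\delta=T^{-2}$. By (6), discretization adds $O(\sqrt{\log T})$ to the expected regret. By the Cauchy–Schwarz inequality, the failure event adds $O(1)$.

*Part (ii).* Let $\varepsilon_j=2^{-j}$, $N_j=\lceil2^{bj}\rceil$ and $s_j=j^{-2/q}$. The set $D$ consists of a point $o$ and the pairs $(j,i)$ with $j\ge1$ and $0\le i\le N_j$. With independent standard normal variables $\xi_1,\xi_2,g_{j,i}$, put $\psi(s)=\xi_1s-\xi_2s^2/2$ and
$$f(o)=0,\qquad f(j,0)=\psi(s_j),\qquad f(j,i)=\psi(s_j)+\varepsilon_jg_{j,i}\quad(i\ge1).$$
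The groups converge to $o$, so $D$ is compact.

Give weight $1$ to $o$, weight $s_j^q=j^{-2}$ to $(j,0)$, and weight $\varepsilon_j^q$ to each $(j,i)$ with $i\ge1$. The total weight is finite because $b<q$. Normalize it to obtain $\mu$.

To check (5), consider a ball of radius $\varepsilon\le1$ about $(j,i)$ with $i\ge1$.

- If $\varepsilon\le2\varepsilon_j$, its center has weight at least $(\varepsilon/2)^q$.
- If $2\varepsilon_j<\varepsilon\le2s_j$, it contains $(j,0)$, which has weight at least $(\varepsilon/2)^q$.
- Otherwise it contains $o$, because $d((j,i),o)^2\le\frac54s_j^2+\varepsilon_j^2$.

A ball about $(j,0)$ contains $o$ unless $\varepsilon\le2s_j$, in which case its center suffices. Balls about $o$ have weight at least one.

The covariance operator is a rank-two perturbation of a diagonal operator, whose eigenvalues are proportional to $\varepsilon_j^{2+q}$ with multiplicity $N_j$. Hence $\lambda_i\asymp i^{-\alpha}$.

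Given $T$, let $j=\lfloor\log_2T/(2+b)\rfloor$, so that $T\asymp N_j/\varepsilon_j^2$. The kernel matrix of the points $(j,i)$, $i\ge1$, dominates $\varepsilon_j^2I$. Sampling them equally often gives $\gamma_T\ge cN_j\asymp T^\theta$.

It remains to bound the regret. The spacings $\delta_l=s_l-s_{l+1}\asymp l^{-1-2/q}$ are decreasing. Let $E_j$ be the event that
$$1\le\xi_2\le2,\qquad|\xi_1/\xi_2-s_j|\le\delta_j/4,\qquad\varepsilon_lg_{l,i}\le\delta_l^2/4\ \text{ for all }l\ne j,\ i\ge1 .$$
Since $\sum_lN_lQ(\delta_l^2/(4\varepsilon_l))<\infty$, the last condition has probability bounded below uniformly in $j$. Thus $\Pr(E_j)\ge c\,\delta_j$.

For $l\ne j$ we have $|s_l-s_j|\ge\max\{\delta_l,\delta_j\}$. On $E_j$, this gives
$$\psi(s_j)-\psi(s_l)=\frac{\xi_2}2\Big[(s_l-s_j)^2+2(s_l-s_j)\Big(s_j-\frac{\xi_1}{\xi_2}\Big)\Big]\ge\frac{(s_l-s_j)^2}4\ge\frac{\delta_l^2}4 .$$
Letting $l\to\infty$ also gives $\psi(s_j)\ge f(o)$. So on $E_j$, every point other than the arms $(j,i)$, $i\ge1$, has value at most $\psi(s_j)$.

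Condition on all the Gaussian coefficients except the $g_{j,i}$. They determine whether $E_j$ occurs. Apply Lemma 3 to group $j$, treating plays elsewhere as idle rounds. Here $\ell\asymp j$ and $H\asymp T/j^4$. On $E_j$, with conditional probability at least $1/2$,
$$R_T\ge\frac{\varepsilon_j\min\{T,H\}}{2\sqrt{2\ell}}\ge c\,T\varepsilon_j\,j^{-9/2}.$$
Finally, $T\varepsilon_j\asymp T^{(1+\theta)/2}$ and $j\asymp\log T$. Multiplying by $\Pr(E_j)/2$ gives
$$\mathbb ER_T\ge c\,T^{(1+\theta)/2}(\log T)^{-11/2-1/\tau}$$
for every policy and all large $T$. ∎
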